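# Limits of Local Stabilization by Round-Trip Delay Diversity for a Class of TCP Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Decentralized conditions for the local stability of TCP fluid models limit the gain of each source to $\pi/2$, whatever the round-trip times (RTTs). We ask how far a favourable distribution of RTTs can raise this limit, when the longest RTT is at most $\Theta$ times the shortest. We work with a generalized TCP fluid model and small or intermediate drop-tail buffers. Consider first a single bottleneck link and a variant with damping coefficient at most one, such as TCP Reno, Compound TCP or Scalable TCP. We show that the least $\Theta$ for which some population of flows is stable at a large gain $\kappa$ is of order $\log\kappa$. For any mix of variants on one link, stability forces a damping-adjusted average gain to lie below $5\Theta2^\Theta$. Specially designed cross traffic attains this bound up to a constant factor. We then consider arbitrary topologies in which every route carries rescaled copies of one RTT profile. For large $\Theta$, the best constant that can replace $\pi/2$ is of order $\Theta^2/\log\Theta$, and an explicit profile achieves this order.

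## I. Introduction

The flows that share an Internet link have widely differing round-trip times. Stability theory for congestion control has largely treated this as a difficulty to be overcome. For the primal algorithms of [2], Johari and Tan [3] obtained a decentralized condition under equal RTTs. Vinnicombe [4], [5] showed that such conditions survive heterogeneous delays.

Prabhakar and Raina [1] extended this approach to a generalized TCP model [7] with the small and intermediate drop-tail buffers of [6]. Their conditions bound the gain of each source by $\pi/2$ and contain no delay terms. They remark that the intermediate buffer condition is very hard to meet at low loss. Indeed, for TCP Reno on one link it allows a window of only $\pi$ packets. With equal RTTs and weak damping, the constant $\pi/2$ cannot be improved. It is therefore natural to ask how much RTT diversity is needed to operate at a given larger gain.

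Studies of TCP with mixed delays have considered two sets of flows [8], or an equivalent average RTT [9]. Outside networking, spreading a delay is known to aid stability [10], and for scalar equations a single delay is the least stable among distributions with a given mean [11]. The closest extremal results are in discrete time. In [12], the largest interval of gains stabilized by a combination of $n$ consecutive delays is shown to grow like $n^2$. An inequality in [13] bounds a monic polynomial of degree $n$ by $2^{n/m}$ on the unit circle, when its zeros lie in the unit disc and their first $m-1$ power sums vanish. These results do not cover TCP, where the delays are arbitrary real numbers, each flow brings its own pole, and all weights must be positive. We are not aware of earlier work that determines the attainable gain in terms of the *spread* $\Theta$, the ratio of the longest RTT to the shortest.

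We determine its order of growth in two settings, both for local stability of the fluid model.

- On a single link, the attainable gain is exponential in $\Theta$ for variants with damping at most one. For Reno with an intermediate buffer, a suitably chosen population with spread of order $\log w$ is stable at a large window $w$. No population with a spread of smaller order is stable.
- On arbitrary topologies, with a common RTT profile on all routes, the best decentralized constant is of order $\Theta^2/\log\Theta$. For $\Theta=100$, our profile raises the constant in [1] from $\pi/2$ to more than $65$.

Section II describes the models. Section III treats a single bottleneck link, and Section IV treats arbitrary topologies. Section V examines the presence of multiple TCP variants. Section VI collects design guidelines, and Section VII concludes. Two estimates are proved in the Appendix.

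## II. Models

We use the model of [1]. Source $j$ is a set of identical flows, of size $n_j>0$, with window $w_j$, RTT $T_j$ and total rate $x_j=n_jw_j/T_j$. The window rises by $i_j(w_j)>0$ per acknowledgment and falls by $d_j(w_j)>0$ per loss:

$$\frac{dw_j}{dt}=\frac{w_j(t-T_j)}{T_j}\Big(i_j(w_j)(1-q_j)-d_j(w_j)q_j\Big).\tag{1}$$

Let $R_j$ be the set of the $N_j$ bottleneck links of source $j$, and let $T_{jl}\in[0,T_j]$ be its forward delay to link $l$. Then

$$q_j(t)=1-\prod_{l\in R_j}\big(1-p_l(t-T_j+T_{jl})\big),\qquad y_l(t)=\sum_{k:\,l\in R_k}x_k(t-T_{kl}).$$

Small buffers of size $B$ have $p_l=(y_l/C_l)^B$. Intermediate buffers have $p_l=(1-C_l/y_l)^+$.

We linearize about an equilibrium with $0<p_l^*<1$, at which $q_j^*=i_j^*/(i_j^*+d_j^*)$. Let $v_j$ and $z_l$ be the relative perturbations of $x_j$ and $y_l$. We get

$$T_j\dot v_j=-a_jv_j-d_j^*\sum_{l\in R_j}\epsilon_lz_l(t-T_j+T_{jl}),\qquad y_l^*z_l=\sum_{k:\,l\in R_k}x_k^*v_k(t-T_{kl}),\tag{2}$$

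where $\epsilon_l=y_l^*p_l'/(1-p_l^*)$ and $a_j=w_j^*\big(q_j^*d_j'-(1-q_j^*)i_j'\big)$. We call $a_j$ the *damping* and, as in [1], assume $a_j>0$. Reno, Compound and Scalable TCP have $a_j\le1$ (Appendix C). *Stable* means that all characteristic roots of (2) have negative real parts.

Define the *gain* of source $j$ as

$$\kappa_j=d_j^*E_j,\qquad E_j=\sum_{l\in R_j}\epsilon_l .$$

For intermediate buffers, $\epsilon_l=1$ and $\kappa_j=N_jd_j^*=N_ji_j^*(1-q_j^*)/q_j^*$. For small buffers, $E_j\le Bq_j^*/(1-q_j^*)$. Hence $\kappa_j\le Bi_j^*$, with equality on a single link. The conditions in [1] require these expressions to be less than $\pi/2$.

We write $\mathrm i$ for the imaginary unit, $\mathbb H$ for the closed right half-plane, and a hat for the Laplace transform. Logarithms are natural unless a base is shown. On a single link, let $\rho_j=x_j^*/y^*$ be the share of source $j$. By (2), the link is stable if and only if

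$$F(s)=1+\sum_j\rho_j\kappa_j\frac{e^{-sT_j}}{a_j+sT_j}\tag{3}$$

has no zeros in $\mathbb H$. We will use two observations about (3).

*Realization.* Fix a variant, a buffer regime and an equilibrium window. These fix $p^*$, $\kappa$ and $a$. Any shares can be obtained by choosing the $n_j$ and then the capacity. Rational shares and RTTs allow integer $n_j$. Also, the variants $i=\alpha w^{-m}$, $d=\beta w^m$, which belong to the design family of [1], have $a=2mp^*d^*$. They can therefore realize any $\kappa,a>0$ at any given window and loss probability.

*Approximation.* On compact sets of pairs $(T,a)\in(0,\infty)^2$, the kernel $e^{-sT}/(a+sT)$ is bounded and Lipschitz, uniformly in $s\in\mathbb H$. Suppose that the sum in (3) is replaced by an integral against a finite positive measure on such a set, and that the result has no zeros in $\mathbb H$. It tends to $1$ at infinity, so it is bounded away from zero. Hence every sufficiently close finite approximation of the measure gives a stable link.

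## III. Topology 1: A Single Bottleneck Link

In this section, we choose the unit of time so that all RTTs lie in $[1,\Theta]$.

### A. A necessary condition

Suppose that the link is stable. We bound $F$ on the positive real axis, by a half-plane analogue of the polynomial bound in [13]. The additional difficulty is that $F$ may have arbitrarily many poles.

Let $\lambda_1<\dots<\lambda_n$ be the distinct values of $a_j/T_j$. The poles $-\lambda_k$ are simple and have positive residues. Hence, for each $k<n$, $F$ has a zero $-\beta_k$ with $\lambda_k<\beta_k<\lambda_{k+1}$. The function

$$f(s)=F(s)\prod_{k\le n}(s+\lambda_k)\Big/\prod_{k<n}(s+\beta_k)$$

is entire, is real on the real axis, and has no zeros in $\mathbb H$.

By (3), $U(s)=e^{-\Theta s}f(-s)/f(s)$ is bounded and analytic in $\mathbb H$. It has modulus one on the imaginary axis, so $|U|\le1$ in $\mathbb H$. The derivative of $\log|U|$ with respect to $\operatorname{Re}s$ is therefore nonpositive on the axis. This says that $\operatorname{Re}(f'/f)(\mathrm i\omega)\ge-\Theta/2$. With $G=-F'/F$, we get

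$$\operatorname{Re}G(\mathrm i\omega)\le\frac\Theta2+\int_0^\infty u(t)\cos\omega t\,dt,\qquad u(t)=\sum_{k\le n}e^{-\lambda_kt}-\sum_{k<n}e^{-\beta_kt}.\tag{4}$$

The interlacing gives $0\le u\le1$, however many poles there are.

Since every $T_j\ge1$, the function $(1+\cosh s)G(s)$ is bounded and analytic in $\mathbb H$. On the axis its first factor is $1+\cos\omega\ge0$. The Poisson integral of $\cos\omega t$ at a point $\sigma>0$ is $e^{-\sigma|t|}$. So Poisson's formula and (4) give

$$\begin{aligned}(1+\cosh\sigma)G(\sigma)&\le\frac\Theta2(1+e^{-\sigma})+\int_0^\infty u(t)\Big(e^{-\sigma t}+\tfrac12e^{-\sigma|t-1|}+\tfrac12e^{-\sigma(t+1)}\Big)dt\\&\le\frac\Theta2(1+e^{-\sigma})+\frac2\sigma .\end{aligned}$$

Now $1+\cosh\sigma=\frac12(1+e^\sigma)(1+e^{-\sigma})\ge2+\sigma^2/2$. Hence

$$G(\sigma)\le\frac{\Theta}{1+e^\sigma}+\frac4{\sigma(4+\sigma^2)}.$$

Integrating from $\sigma$ to infinity yields

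$$F(\sigma)\le\sqrt{1+4/\sigma^2}\,(1+e^{-\sigma})^\Theta .\tag{5}$$

Take $\sigma=1/\Theta$. Since $\cosh x\le e^{x^2/2}$, the right side is at most $\sqrt5\,e^{-3/8}\,\Theta2^\Theta$. The left side exceeds $e^{-1}\sum_j\rho_j\kappa_j/(1+a_j)$. As $\sqrt5\,e^{5/8}<5$, we obtain the following.

**Result 1.** *For any mix of TCP variants, a stable single link with RTT spread at most $\Theta$ satisfies*

$$\sum_j\frac{\rho_j\kappa_j}{1+a_j}<5\,\Theta\,2^\Theta .\tag{6}$$

### B. A single TCP variant

We now show that exponentially large gains occur even when all flows use the same variant, with damping $0<a\le1$. We first solve the problem without damping. We then add flows with longer RTTs, which cancel the effect of the damping up to a small remainder. Below, $A_0,A_1,\dots$ are positive absolute constants.

*1) The undamped problem.* Let $\phi$ be the probability density equal to $\frac23$ on $[1,2]$ and to $\frac23(3-t)$ on $[2,3]$. A direct calculation gives $(s+e^{-s})\hat\phi=\hat\varrho$, where

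$$\varrho=\tfrac23\delta_1+\tfrac23(4-t)\mathbf 1_{[3,4]}\,dt$$

is a probability measure. For an integer $n\ge1$ and $\gamma\in[\frac14,\frac12]$, put

$$f(s)=(s+e^{-s})(1+\gamma\hat\phi(s))^n=s+\hat\nu_0(s),\qquad \nu_0=\delta_1+\sum_{k=1}^n\binom nk\gamma^k\,\varrho*\phi^{*(k-1)}.\tag{7}$$

Thus $\nu_0$ is a positive measure on $[1,3n+1]$, with mass $P=(1+\gamma)^n$.

For $\alpha\ge0$ and $0<k<\pi/2$, the function $s+\alpha+ke^{-s}$ has no zeros in $\mathbb H$. Indeed, a zero would have $|\operatorname{Im}s|\le k$, and the real part of the function is positive there. Hence $f$ has no zeros in $\mathbb H$.

On the imaginary axis, the moduli of $s+e^{-s}$ and $(1+\gamma\hat\phi)/(1+\gamma)$ are bounded away from zero. Near $\omega=0$ they are $1-O(\omega^2)$, uniformly in $\gamma$. So, for some integer $A_0\ge1$,

$$|f(\mathrm i\omega)|\ge Pe^{-A_0n\varpi^2},\qquad\varpi=\min(|\omega|,1).\tag{8}$$

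*2) Cancelling the damping.* We describe the RTT distribution through a Markov chain. Let $X_0$ have law $\nu_0/P$. Given $X_k$, let $X_{k+1}-X_k$ be exponential with mean $X_k/a$.

Put $M=50A_0n$. Let $b$ be an independent random level in $[M,3M]$, with density proportional to $e^{-(b-2M)^2/(2M)}$. Let $N\ge1$ be the first index with $X_N>b$. The increments dominate unit exponentials, so $\mathbb EN\le1+3M$.

Define a positive measure $m$ on $[1,3M]$ by

$$\int h\,dm=P\,\mathbb E\sum_{k<N}X_kh(X_k),$$

and let $F(s)=1+\int e^{-sT}(a+sT)^{-1}m(dT)$. For $s\in\mathbb H$,

$$\mathbb E\big[e^{-sX_k}-e^{-sX_{k+1}}\,\big|\,X_k,b\big]=s\,\frac{X_ke^{-sX_k}}{a+sX_k}.$$

Summing over $k<N$ gives

$$sF(s)=f(s)-P\,\mathbb Ee^{-sX_N}.\tag{9}$$

We prove in Appendix A that, when $n$ exceeds an absolute constant,

$$|\mathbb Ee^{-\mathrm i\omega X_N}|<e^{-A_0n\varpi^2}\qquad\text{for all }\omega\ne0.\tag{10}$$

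The function $W(s)=P\,\mathbb Ee^{-sX_N}/f(s)$ is continuous on $\mathbb H$, is analytic in its interior, and vanishes at infinity. By (8), (10) and the maximum principle, $|W|<1$ on $\mathbb H\setminus\{0\}$. By (9), $F$ has no zeros there. Also, $F(0)>0$.

*3) Matching the gain.* The total mass $\kappa(\gamma)$ of $m$ is a polynomial in $\gamma$, and

$$P\le\kappa(\gamma)\le3M(1+3M)P.$$

So, for large $n$, it takes every value in $[(3/2)^{n-1},(3/2)^n]$ as $\gamma$ ranges over $[\frac14,\frac12]$. Given a large $\kappa$, choose $n=\lceil\log_{3/2}\kappa\rceil$ and then $\gamma$ with $\kappa(\gamma)=\kappa$. Approximate $m/\kappa$ by rational shares at rational RTTs in $[1,3M]$. This gives a stable link with spread at most $150A_0n$. Together with (6), we have the following.

**Result 2.** *There are absolute constants $A$ and $\kappa_0$ with this property. Let a TCP variant have gain $\kappa\ge\kappa_0$ and damping $0<a\le1$ at a given operating point on a single link. Then some finite population of its flows, with RTT spread at most $A\log\kappa$, is stable at that operating point. No population of its flows with spread below $\log_2\kappa-\log_2\log_2\kappa-4$ is stable there.*

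## IV. Topology 2: Network with an Arbitrary Number of Bottleneck Links

The populations of Section III are tuned to one operating point. We now seek conditions that, like those in [1], hold on every topology and for every mix of variants.

An *RTT profile* is a finitely supported probability measure $\mu$ on $[1,\Theta]$. A *$\mu$-group* $r$ is a set of sources with the following properties.

- They have the same route, variant and equilibrium window, and hence common values $d_r^*,a_r,E_r,\kappa_r$.
- They have the same delays $T_{jl}-T_{jl'}$ between bottleneck links.
- For some time scale $\tau_r>0$, a fraction $\mu(\{T\})$ of their total rate $x_r^*$ has RTT $\tau_rT$.

Different groups may have unrelated routes, variants and time scales. Let $K(\mu)$ be the supremum of those $K$ for which every network of $\mu$-groups with all $\kappa_r\le K$ is stable. Write

$$H_a(s)=\int\frac{e^{-sT}}{a+sT}\,\mu(dT).$$

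### A. Sufficient conditions

For $\delta\in(0,\pi)$, let $J(z)=-\operatorname{Im}(e^{-\mathrm i\delta}z)$. Suppose that

$$J\big(KH_a(\mathrm i\omega)\big)>-\sin\delta\qquad\text{for all }a>0,\ \omega\ge0.\tag{11}$$

We first check, by Vinnicombe's convexity argument [4], that (11) gives stability whenever all $\kappa_r\le K$.

Multiply the feedback term in (2) by $t\in[0,1]$. At $t=0$ the system is stable. Its roots in $\mathbb H$ are bounded uniformly in $t$, so it is enough to exclude a root $\mathrm i\omega$ with $\omega\ge0$.

For a nonzero solution at such a root, put

$$\zeta_j=\sum_{l\in R_j}\epsilon_le^{\mathrm i\omega T_{jl}}z_l,\qquad Z=\sum_l\epsilon_ly_l^*|z_l|^2>0.$$

The modulus $|\zeta_j|$ has a common value $|\zeta_r|$ within group $r$. From (2),

$$Z=\sum_jx_j^*v_j\bar\zeta_j=-t\sum_r\frac{x_r^*|\zeta_r|^2}{E_r}\,\kappa_rH_{a_r}(\mathrm i\omega\tau_r).$$

The Cauchy–Schwarz inequality gives $\sum_rx_r^*|\zeta_r|^2/E_r\le Z$. Hence $-1$ is a convex combination of $0$ and the points $KH_{a_r}(\mathrm i\omega\tau_r)$. This contradicts (11), because $J(-1)=-\sin\delta$.

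We now construct a profile that satisfies (11) with a large $K$. The idea is to approximate Bode's constant-phase loop [14] using positive weights. Let $\Theta\ge e^3$, $\eta=1/\log\Theta\le\frac13$ and $\delta=\pi\eta/2$. Define

$$\nu_1(dT)=\eta\,T^{-\eta}(1-T/\Theta)^2\,dT,\qquad0<T<\Theta.\tag{12}$$

Let $\nu$ be obtained from $\nu_1$ by moving all the mass on $(0,1)$ to $T=1$. Put $K_0=\int T\,\nu(dT)$ and $\mu_0(dT)=T\nu(dT)/K_0$. Then

$$K_0\ge\eta\,\Theta^{2-\eta}\int_0^1u(1-u)^2du=\frac{\Theta^2}{12e\log\Theta}>\frac{\Theta^2}{33\log\Theta}.$$

With $h(T)=Te^{-\mathrm i\omega T}/(a+\mathrm i\omega T)$, we prove in Appendix B that

$$J\Big(\int h\,d\nu\Big)\ge-\tfrac9{10}\sin\delta\qquad\text{for all }a,\omega>0.\tag{13}$$

This is (11), with a margin, for $\mu_0$ and $K_0$.

It remains to pass to a finite profile. We use

$$J\Big(\frac{e^{-\mathrm ix}}{a+\mathrm ix}\Big)=\frac{a\sin(x+\delta)+x\cos(x+\delta)}{a^2+x^2}.\tag{14}$$

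For $0\le\omega\le1/\Theta$, this shows that $J(h(T))\ge0$ on $[1,\Theta]$, so (11) holds for every profile. For $\omega\ge1/\Theta$, we have $|h|\le\Theta$ and $|h'|\le1+\Theta/2$ on $[1,\Theta]$, uniformly in $a$. So the margin in (13) covers every sufficiently close finite approximation of $\mu_0$.

**Result 3.** *Let $\Theta\ge e^3$, and let $\mu$ be a sufficiently close finite approximation of $\mu_0$. Then every network of $\mu$-groups is stable if*

$$\kappa_r\le\frac{\Theta^2}{33\log\Theta}\qquad\text{for all }r.\tag{15}$$

*This holds for all topologies, time scales and dampings $a_r>0$.*

### B. A necessary condition

We show that no profile improves the order in (15). Let $\Theta>1$, and fix a variant with gain $\kappa$ and damping $a$. Suppose only that every single link shared by $\mu$-groups of this variant, at this operating point, is stable.

A link with one group shows that $F=1+\kappa H_a$ has no zeros in $\mathbb H$. A link with several groups has characteristic function $\sum_r\rho_rF(\tau_rs)$. Evaluating it at $s=\mathrm i$ shows that the convex hull of $\{F(\mathrm i\omega):\omega>0\}$ omits $0$. This curve therefore lies in a closed half-plane whose boundary passes through $0$.

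Choose the branch of $\log F$ that vanishes at infinity, and put $\psi(\omega)=\operatorname{Im}\log F(\mathrm i\omega)$. Then, for some $\eta\in[0,1]$,

$$-\pi(1-\eta)\le\psi(\omega)\le\pi\eta\qquad\text{for all }\omega>0.$$

For $c>0$, let

$$Q(s)=\Big(1+\frac{s^2}{c^2}\Big)\Big(\frac{\sinh(s/4)}{s/4}\Big)^4.$$

All delays in $H_a$ are at least $1$, so $Q\log F=O(|s|^{-2})$ in $\mathbb H$. Also, $Q$ is real on the imaginary axis. Cauchy's formula gives, for $\sigma>0$,

$$Q(\sigma)\log F(\sigma)=-\frac2\pi\int_0^\infty\frac{\omega\,Q(\mathrm i\omega)\psi(\omega)}{\sigma^2+\omega^2}\,d\omega .$$

For $\omega<c$, we have $0\le Q(\mathrm i\omega)\le1$. For $\omega>c$, we have $0\le-Q(\mathrm i\omega)\le(\omega/c)^2\min(1,(4/\omega)^4)$. Since $Q(\sigma)\ge1$, $F(\sigma)>1$ and $\int_0^\infty\omega\min(1,(4/\omega)^4)\,d\omega=16$, we get

$$\log F(\sigma)\le(1-\eta)\log\Big(1+\frac{c^2}{\sigma^2}\Big)+\frac{32\eta}{c^2}.$$

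Take $\sigma=1/\Theta$ and $c^2=32\max(\eta,1/\Theta)$.

- If $\eta\le1/\Theta$, then $F(\sigma)\le33e\,\Theta$.
- If $\eta>1/\Theta$, then $F(\sigma)\le e(33\eta\Theta^2)^{1-\eta}\le33e\,\Theta^2\,\eta\,\Theta^{-\eta}$.

In both cases $F(\sigma)\le33\,\Theta^2/\log\Theta$. On the other hand, $F(\sigma)>\kappa/(e(1+a))$. We conclude the following, where the second statement uses Result 3 and variants with $a\to0$.

**Result 4.** *Let $\mu$ be a profile on $[1,\Theta]$, with $\Theta>1$. If every single link shared by $\mu$-groups of one variant, with gain $\kappa$ and damping $a$, is stable, then $\kappa<90(1+a)\,\Theta^2/\log\Theta$. Consequently, in either buffer regime and for $\Theta\ge e^3$,*

$$\frac{\Theta^2}{33\log\Theta}\le\sup_\mu K(\mu)\le\frac{90\,\Theta^2}{\log\Theta}.\tag{16}$$

## V. Impact of Multiple TCP Variants on Stability

It is observed in [1] that aggressive flows can destabilize a network. We show that an arbitrarily small share of suitably designed flows can also stabilize a link, up to the limit set by (6).

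Let $\Theta\ge3$, and fix a variant with damping $0<a\le1$ and gain $\kappa\le\Theta2^\Theta/15$. Put $n=\lfloor\Theta\rfloor-2$ and $\alpha=a/\Theta$. Let $\phi$ now be the uniform density on $[1,1+1/n]$. For $0<k\le\frac32$, consider

$$F_0(s)=\Big(1+\frac{ke^{-s}}{s+\alpha}\Big)\big(1+\hat\phi(s)\big)^n .$$

It has no zeros in $\mathbb H$, because $\hat\phi(0)=1$ and $|\hat\phi|<1$ elsewhere in $\mathbb H$.

We have $F_0=1+\hat V$, where the function $V\ge0$ is supported on $[1,\infty)$. For $t>n+2$,

$$V(t)=k\big(1+\hat\phi(-\alpha)\big)^ne^{-\alpha(t-1)}.$$

With $V_1=V\mathbf 1_{[1,\Theta]}$, it follows that

$$F_0(s)=1+\hat V_1(s)+\Gamma\,\frac{e^{-s\Theta}}{a+s\Theta},\qquad\Gamma=k\Theta\big(1+\hat\phi(-\alpha)\big)^ne^{-\alpha(\Theta-1)}\ge\frac{k\,\Theta2^\Theta}{8e}.$$

Given $\varepsilon\in(0,1)$, we can choose $k\le\frac32$ with $\Gamma=(1-\varepsilon)\kappa$. The last term of $F_0$ then represents flows of the given variant, with RTT $\Theta$ and share $1-\varepsilon$.

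Since $\hat V_1$ vanishes at infinity in $\mathbb H$, as $\Lambda\to\infty$ we have

$$\int_1^\Theta\frac{e^{-sT}}{\Lambda T+sT}\,\Lambda TV(T)\,dT=\frac{\Lambda}{s+\Lambda}\hat V_1(s)\longrightarrow\hat V_1(s)$$

uniformly on $\mathbb H$. Fix a large $\Lambda$, and approximate the measure $\Lambda TV(T)\,dT$ by finitely many atoms of mass $g_j$ at points $T_j$. Replacing $\hat V_1$ by the resulting sum creates no zeros of $F_0$ in $\mathbb H$. Finally, choose positive shares $\rho_j$ with sum $\varepsilon$. By Section II, there are power-law variants with $a_j=\Lambda T_j$ and $\kappa_j=g_j/\rho_j$.

**Result 5.** *Let $\Theta\ge3$, $0<a\le1$, $\kappa\le\Theta2^\Theta/15$ and $0<\varepsilon<1$. There is a stable single link, with RTTs in $[1,\Theta]$, on which a given variant with gain $\kappa$ and damping $a$ carries a share $1-\varepsilon$ of the traffic. The rest is carried by finitely many power-law sources.*

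Thus (6) is sharp up to a constant factor. Suppose that such cross traffic may carry a share $\varepsilon\le\frac12$. Then Results 1 and 5 show that, as $\kappa\to\infty$, the least spread that stabilizes the given variant is

$$\log_2\kappa-\log_2\log_2\kappa+O(1).$$

The added sources have very large gains and damping. They identify the limit of the model and are not proposed for deployment.

## VI. Design Guidelines

Table I expresses Result 3 in terms of protocol parameters. As in [1], the small buffer conditions do not involve the number of bottleneck links.

**Table I.** Sufficient conditions for local stability of any network of $\mu$-groups, with $\mu$ as in Result 3 and $K=\Theta^2/(33\log\Theta)$.

| TCP variant | Small drop-tail buffers | Intermediate drop-tail buffers |
|---|---|---|
| Generalized TCP | $i_j^*\le K/B$ | $d_j^*\le K/N_j$ |
| Reno: $i=1/w$, $d=w/2$ | $w_j^*\ge B/K$ | $w_j^*\le2K/N_j$ |
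| Compound: $i=\alpha w^{k-1}$, $d=\beta w$ | $\alpha(w_j^*)^{k-1}\le K/B$ | $\beta w_j^*\le K/N_j$ |
| Scalable: $i=\alpha$, $d=\beta w$ | $\alpha\le K/B$ | $\beta w_j^*\le K/N_j$ |

For $\Theta=100$, Reno with intermediate buffers is stable for all windows up to $130/N_j$ packets. The corresponding bound in [1] is $\pi/N_j$. The profile has a simple shape: apart from a small atom at the shortest RTT, the number of flows with RTT $T$ is proportional to the unimodal density $T^{2-\eta}(1-T/\Theta)^2$.

The two settings call for very different amounts of diversity. A spread of order $\log\kappa$ supports gain $\kappa$ on one link at one operating point. A guarantee on all topologies needs a spread of order $\sqrt{\kappa\log\kappa}$. In particular, for large $\kappa$, some mixture of rescaled copies of a population from Result 2 fails to be stable, although each copy is stable alone. The constants in Result 2 are also large. Result 3 is therefore the one suited to design. It requires the stated profile; a large spread alone is not claimed to suffice.

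## VII. Contributions

We quantified the extent to which RTT diversity can stabilize the generalized TCP fluid model near equilibrium. For a single link, we derived a necessary condition that covers every mix of variants, and showed that it is sharp up to a constant factor. For one variant with damping at most one, the least spread that permits stability at a large gain is logarithmic in that gain. For arbitrary topologies built from one RTT profile of large spread $\Theta$, we showed that the best replacement for the constant $\pi/2$ is of order $\Theta^2/\log\Theta$.

### A. Avenues for further research

The exact exponential rate for a single variant remains open, as does the sharp constant in (16). It would also be useful to evaluate (11) for measured RTT distributions, and to test the profile (12) in packet-level simulations.

## Appendix

### A. Proof of (10)

By symmetry, take $\omega>0$. The exponential distribution is memoryless, so

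$$\mathbb Ee^{-\mathrm i\omega X_N}=\mathbb E\Big[e^{-\mathrm i\omega b}\frac a{a+\mathrm i\omega X_{N-1}}\Big].\tag{17}$$

Define $\omega_0$ by $A_0n\omega_0^2=\frac14\log n$. For large $n$, we have $n^{-2/3}<\omega_0<1$.

*(a) Frequencies $\omega\le\omega_0$.* By (7), $X_0$ stochastically dominates a binomial variable with parameters $n$ and $\gamma/(1+\gamma)\ge\frac15$. Hoeffding's inequality gives $\mathbb P(X_0<n/10)\le e^{-n/50}$. Since $a\le1$ and $X_{N-1}\ge X_0$, (17) yields

$$|\mathbb Ee^{-\mathrm i\omega X_N}|\le e^{-n/50}+(1-e^{-n/50})\Big(1+\frac{n^2\omega^2}{100}\Big)^{-1/2}.$$

The right side is at most $1-A_1\min(n^2\omega^2,1)$. For large $n$ and $\omega\le n^{-2/3}$, this is less than $1-A_0n\omega^2\le e^{-A_0n\omega^2}$. For large $n$ and $n^{-2/3}\le\omega\le\omega_0$, the right side is at most $11n^{-1/3}<n^{-1/4}\le e^{-A_0n\omega^2}$.

*(b) Frequencies $\omega\ge\omega_0$.* Condition on $X_0=x_0$. Let $\Psi(b)$ be the conditional expectation of $a/(a+\mathrm i\omega X_{N-1})$ given $b$.

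Put $\ell=\log(b/x_0)$. On the event $N=k+1$, write $X_h=x_0e^{\ell t_h}$ for $1\le h\le k$, and set $t_0=0$, $t_{k+1}=1$. The transition densities give

$$\Psi(b)=\sum_{k\ge0}(a\ell)^k\int_{0<t_1<\dots<t_k<1}\frac{a\,e^{\ell t_k}}{a+\mathrm i\omega x_0e^{\ell t_k}}\prod_{h=1}^{k+1}\exp\big(a-ae^{\ell(t_h-t_{h-1})}\big)\,dt_1\cdots dt_k .$$

Now let $b$ range over the complex rectangle $M\le\operatorname{Re}b\le3M$, $-M\le\operatorname{Im}b\le0$. There,

$$0\le\operatorname{Re}\ell\le\log(4M),\qquad-\pi/4\le\operatorname{Im}\ell\le0.$$

Hence $\mathrm i\omega x_0e^{\ell t_k}$ has nonnegative real part, and the fraction has modulus at most $4M$. Each factor of the product has modulus at most $e$, and the simplex has volume $1/k!$. The series therefore converges uniformly and continues $\Psi$ analytically to the rectangle, with

$$|\Psi(b)|\le4eM\exp(e|\ell|)\le A_2M^4.$$

The normalizing integral of the density of $b$ is at least $1$. So it suffices to bound

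$$\int_M^{3M}e^{-\mathrm i\omega b}\,e^{-(b-2M)^2/(2M)}\,\Psi(b)\,db .$$

Move the path down to $\operatorname{Im}b=-M\varpi$, joined to the endpoints by two vertical segments. At $b=2M+u-\mathrm iy$, the two exponentials together have modulus $\exp\big(-\omega y+(y^2-u^2)/(2M)\big)$. This is at most $e^{-M\varpi^2/2}$ on the horizontal segment, and at most $e^{-M/2}$ on the vertical ones.

The path has length at most $4M$. Averaging over $x_0$, and using $M=50A_0n$ and $\varpi\ge\omega_0$, we get

$$|\mathbb Ee^{-\mathrm i\omega X_N}|\le4A_2M^5e^{-25A_0n\varpi^2}\le4A_2M^5n^{-6}e^{-A_0n\varpi^2}.$$

For large $n$, this proves (10). ∎

### B. Proof of (13)

We use the following sign rule. Let $g$ be nonnegative on $(0,x_0)$ and nonpositive beyond $x_0$, with $\int g\ge0$. If $\chi\ge0$ is nonincreasing, then $\int\chi g\ge\chi(x_0)\int g\ge0$. Recall that $0<\delta\le\pi/6$.

*(a) We show that $J(\int h\,d\nu_1)\ge0$.* With $\Omega=\omega\Theta$, this integral is a positive multiple of

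$$I=\int_0^\Omega x^{1-\eta}(\Omega-x)^2\frac{e^{-\mathrm ix}}{a+\mathrm ix}\,dx .$$

Suppose first that $\Omega\le2$. The sine term in (14) is then nonnegative. The cosine term contributes $\int_0^2\chi g$, where

$$g(x)=x^2(2-x)^2\cos(x+\delta),\qquad\chi(x)=\frac{x^{-\eta}}{a^2+x^2}\Big(\frac{(\Omega-x)^+}{2-x}\Big)^2 .$$

Here $\chi$ is nonincreasing and $g$ changes sign once. Moreover,

$$\int_0^2g=\cos(1+\delta)\int_{-1}^1(1-u^2)^2\cos u\,du>0.$$

The sign rule gives $J(I)\ge0$.

Suppose next that $\Omega\ge2$. By Cauchy's theorem, $I$ is the integral along the ray $x=-\mathrm iy$ minus the integral along the ray $x=\Omega-\mathrm iy$, where $y>0$. On the first ray, $x^{1-\eta}dx=-e^{\mathrm i\delta}y^{1-\eta}dy$. This ray therefore contributes $2\Omega D$ to $J(I)$, where

$$D=\int_0^\infty\frac{y^{2-\eta}e^{-y}}{a+y}\,dy.$$

The integral along the second ray has modulus at most

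$$\int_0^\infty\sqrt{\Omega^2+y^2}\;\frac{y^{2-\eta}e^{-y}}{a+y}\,dy\le D\sqrt{\Omega^2+12}\le2\Omega D .$$

The first inequality is Jensen's. It uses the fact that a probability density proportional to $y^2e^{-y}$ times a decreasing function has second moment at most $12$. So $J(I)\ge0$ in this case too.

*(b) We bound the effect of moving the mass on $(0,1)$.* Let $\Phi(t)=\nu_1((0,t))$. Then

$$\int h\,d\nu-\int h\,d\nu_1=\int_0^1h'(t)\Phi(t)\,dt .$$

With $x=\omega t$,

$$h'(t)=e^{-\mathrm ix}\Big(\frac a{(a+\mathrm ix)^2}-\frac{\mathrm ix}{a+\mathrm ix}\Big),\qquad\Big|h'(t)-\frac a{(a+\mathrm ix)^2}\Big|\le\frac{ax}{a^2+x^2}+1\le\frac32 .$$

The function

$$g(x)=x^{1-\eta}J\Big(\frac a{(a+\mathrm ix)^2}\Big)=\frac{a\,x^{1-\eta}}{a^2+x^2}\sin\Big(\delta+2\arctan\frac xa\Big)$$

changes sign once, from positive to negative. Rotating the path to $x=-\mathrm iy$ shows that $\int_0^\infty x^{1-\eta}a(a+\mathrm ix)^{-2}dx$ is a real multiple of $e^{\mathrm i\delta}$. Hence $\int_0^\infty g=0$.

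The function $t^{\eta-1}\Phi(t)=\eta\int_0^1u^{-\eta}(1-ut/\Theta)^2du$ is decreasing on $(0,1)$. Extend it by zero for $t\ge1$. The sign rule then shows that the term $a/(a+\mathrm ix)^2$ makes a nonnegative contribution to $J$. Together with (a), this gives

$$J\Big(\int h\,d\nu\Big)\ge-\frac32\int_0^1\Phi(t)\,dt\ge-\frac{3\eta}{2(1-\eta)(2-\eta)}\ge-\frac{27}{20}\eta .$$

Since $\sin\delta\ge\frac32\eta$ for $\eta\le\frac13$, we obtain (13). ∎

### C. Reno, Compound and Scalable TCP satisfy $0<a\le1$

At equilibrium, $q^*d^*=(1-q^*)i^*$.

(a) TCP Reno has $a=2w^*/(2+w^{*2})\le1/\sqrt2$.

(b) Compound TCP has $a=(2-k)(1-q^*)\alpha(w^*)^{k-1}$. With the default values $\alpha=\frac18$ and $k=\frac34$, this is at most $\frac5{32}$ for $w^*\ge1$.

(c) Scalable TCP has $a=(1-q^*)\alpha$, which is at most $0.01$ with the default increment.
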